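# Well-posedness for set-valued equilibrium problems with unbounded solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miholca proved that a set-valued equilibrium problem on a finite dimensional closed convex set is M-well-posed if its solution set is bounded and its gap map is l-type $(-K)$-convex and compact outside the solution set. We extend this theorem to normed spaces and to solution sets with a finitely generated barrier cone. Under a weaker convexity assumption, a strong form of M-well-posedness then holds if and only if approximate solutions approach no point or line at positive distance from the solution set. Only finitely many directions need to be tested, and for bounded solution sets only points.

In Banach spaces not containing $\ell_1$, we show that this is the largest class of solution sets for which the criterion is valid on all feasible sets. We also characterize the pairs formed by a feasible set and a solution set for which Miholca's convexity and compactness assumptions alone guarantee M-well-posedness. In finite dimensions, the condition is that the feasible points at each fixed positive distance from the solution set form a bounded set modulo the lineality space of the solution set.

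**Mathematics Subject Classification (2010):** 49J53, 49K40.

**Keywords:** Set-valued equilibrium problems, well-posedness, maximizing sequences, barrier cone, asymptotes.

## 1. Introduction

A problem is well-posed in the sense of Tykhonov [19] when its approximate solutions converge to its solution. If there are many solutions, one asks instead that the distance to the solution set tend to zero (see Bednarczuk and Penot [3]). Convexity often yields this property in finite dimensions. For vector and set optimization we refer to Miglierina and Molho [12] and Crespi et al. [6].

For vector equilibrium problems, Bianchi et al. [5] defined M-well-posedness through the maximizing sequences of a set-valued gap map $\varphi$. Lin [11] and Miholca [13] treated set-valued problems. The main result of [13], recalled below as Theorem 2.2, is a variant of [5, Theorem 1]. It requires a finite dimensional space and a bounded solution set $S_0$. Its proof moves a maximizing sequence along segments onto the boundary of a neighbourhood of $S_0$ and then uses the compactness of that boundary.

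Unbounded solution sets have been studied for scalar convex problems. Auslender et al. [1] consider a class of functions whose solution sets are sums of a compact set and a subspace. Global error bounds for convex polynomial data are given by Li [10] and Ngai [15]. In a different stability question, Ernst and Théra [8] arrive at the condition that the sublevel sets have bounded boundary. We are not aware of an earlier determination of how far the boundedness of $S_0$ in Miholca's theorem can be relaxed.

In this paper we answer that question. We call an affine subspace a *false asymptote* if approximate solutions approach it although it lies at positive distance from $S_0$. The name follows Klee's asymptotes of convex sets [9]. For l-type $(-K)$-convex gap maps we prove the following.

1. In a normed space, if the barrier cone of $S_0$ is finitely generated and no point or line is a false asymptote, then the problem is M-well-posed. For such $S_0$, the condition is necessary and sufficient for a strong form of M-well-posedness (Theorem 3.5). Miholca's theorem is a special case.
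2. In a Banach space not containing $\ell_1$, this criterion fails for every other closed convex solution set when the feasible set is the whole space. It fails even if affine subspaces of all finite dimensions are tested (Theorem 4.5 and its proof).
3. For each $k\ge0$, we characterize the pairs of closed convex feasible and solution sets for which testing affine subspaces of dimension at most $k$ suffices (Theorem 4.2, made explicit in finite dimensions in Theorem 4.7). The case $k=0$ is the exact replacement for boundedness in Miholca's theorem.

Section 2 fixes the setting. Section 3 proves the criterion and derives classes of well-posed problems. Section 4 contains the converse results.

## 2. Preliminaries

Let $X$ be a real normed space with closed unit ball $B$, and let $D\subseteq X$ be nonempty, closed and convex. Let $Y$ be a real topological vector space with a countable local base, and let $K\neq\{0\}$ be a closed convex pointed cone in $Y$. Put $K_0=K\setminus\{0\}$. Given $f:D\times D\rightrightarrows Y$, the problem (SEP) is to find $\bar x\in D$ such that
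$$f(\bar x,y)\cap(-K_0)=\emptyset\quad\text{for all }y\in D.$$
Its solution set is $S_0$, and its gap map is
$$\varphi(x)=\{z\in f(x,D):(f(x,D)-z)\cap(-K)=\{0\}\}.$$
As in [13, Section 3], every problem considered is assumed to satisfy $S_0\ne\emptyset$, and $0\in f(x,D)$ and $\varphi(x)\neq\emptyset$ for all $x\in D$.

**Proposition 2.1.** [13, Proposition 3.1] *For $x\in D$ we have $\varphi(x)\cap K_0=\emptyset$, and*
$$x\in S_0\iff 0\in\varphi(x)\iff\varphi(x)\cap K\ne\emptyset .$$

A sequence $(x_n)\subseteq D$ is *maximizing* if, for every neighbourhood $V$ of $0$ in $Y$, $\varphi(x_n)\cap V\neq\emptyset$ for all large $n$. The problem is *M-well-posed* if $\operatorname{dist}(x_n,S_0)\to0$ for every maximizing sequence.

The map $\varphi$ is *compact at* $x$ if, whenever $x_n\to x$ and $v_n\in\varphi(x_n)$, a subsequence of $(v_n)$ converges to a point of $\varphi(x)$. It is *l-type $(-K)$-convex* if
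$$\lambda\varphi(x)+(1-\lambda)\varphi(x')\subseteq\varphi(\lambda x+(1-\lambda)x')-K$$
for $x,x'\in D$ and $\lambda\in(0,1)$. This is equivalent to the convexity of
$$H=\{(x,w)\in D\times Y:w\in\varphi(x)-K\}.$$
By Proposition 2.1, $S_0=\{x:(x,0)\in H\}$.

**Theorem 2.2.** [13, Theorem 3.5] *Let $\dim X<\infty$. If $S_0$ is bounded, $\varphi$ is compact on $D\setminus S_0$ and $\varphi$ is l-type $(-K)$-convex, then (SEP) is M-well-posed.*

For a nonempty set $S\subseteq X$ and $u\in X^*$, let $\sigma_S(u)=\sup_S u$. The *barrier cone* of $S$ is $b(S)=\{u\in X^*:\sigma_S(u)<\infty\}$. For closed convex $S$, the recession cone and the lineality space are
$$\operatorname{rec}S=\{r:u(r)\le0\ \ \forall u\in b(S)\},\qquad \operatorname{lin}S=\{r:u(r)=0\ \ \forall u\in b(S)\}.$$
Both increase with $S$. By separation, $S=\{x:u(x)\le\sigma_S(u)\ \forall u\in b(S)\}$, so $S+\operatorname{rec}S=S$. We shall use the inequalities
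$$u(x)\le\sigma_S(u)+\|u\|\operatorname{dist}(x,S)\qquad(u\in b(S)),\tag{2.1}$$
$$\operatorname{dist}(x+r,S)\le\operatorname{dist}(x,S)\qquad(r\in\operatorname{rec}S).\tag{2.2}$$

A cone is *finitely generated* if it consists of the nonnegative combinations of finitely many vectors. In finite dimensions, bounded sets, polyhedra and their sums have finitely generated barrier cones. In general, this property means that the closed convex set $S$ lies at finite Hausdorff distance from a polyhedral cone, and it forces $\operatorname{lin}S$ to have finite codimension. Such sets were studied in connection with polyhedral approximation by Ney and Robinson [14] and Banakh and Hetman [2].

A *flat* is a finite dimensional affine subspace of $X$, so points are flats. We write $\operatorname{gap}(A,C)=\inf\{\|a-c\|:a\in A,\ c\in C\}$.

## 3. M-well-posed problems with unbounded solution sets

For a neighbourhood $V$ of $0$ in $Y$, put
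$$L(V)=\{x\in D:\varphi(x)\cap(V+K)\ne\emptyset\}=\{x:(x,w)\in H\text{ for some }w\in V\}.$$
These sets are a variant of the approximate solution sets of [5].

**Definition 3.1.** A sequence $(x_n)\subseteq D$ is *$K$-maximizing* if, for every $V$, $x_n\in L(V)$ for all large $n$. Equivalently, $(x_n,w_n)\in H$ for some $w_n\to0$. The problem (SEP) is *strongly M-well-posed* if $\operatorname{dist}(x_n,S_0)\to0$ for every $K$-maximizing sequence.

**Definition 3.2.** (i) A flat $A$ is a *false asymptote* if $\operatorname{gap}(A,S_0)>0$ and $\operatorname{dist}(x_n,A)\to0$ for some $K$-maximizing sequence. The problem satisfies $(A_k)$ if it has no false asymptote of dimension at most $k$.

(ii) The problem is *star-shaped* if $S_0$ is convex and there is a neighbourhood base $\mathcal V$ of $0$ in $Y$ such that $[s,x]\subseteq L(V)$ whenever $V\in\mathcal V$, $s\in S_0$ and $x\in L(V)$.

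We first compare these notions with those of Section 2.

**Proposition 3.3.** *The following assertions hold:*

(i) *a strongly M-well-posed problem is M-well-posed and satisfies $(A_k)$ for all $k$;*

(ii) *if $\varphi$ is compact on $D\setminus S_0$, then $S_0$ is closed and $(A_0)$ holds;*

(iii) *if $\varphi$ is l-type $(-K)$-convex, then the problem is star-shaped;*

(iv) *if $K$ is normal and $\varphi(D)\subseteq-K$, in particular if $Y=\mathbb R$, then M-well-posedness and strong M-well-posedness coincide.*

*Proof.* (i) Maximizing sequences are $K$-maximizing. Moreover, $\operatorname{gap}(A,S_0)\le\operatorname{dist}(x_n,A)+\operatorname{dist}(x_n,S_0)$.

(ii) Let a $K$-maximizing sequence $(x_n)$ converge to $z$. Then $z\in D$. Choose $v_n\in\varphi(x_n)$ and $w_n\to0$ with $v_n-w_n\in K$. If $z\notin S_0$, a subsequence of $(v_n)$ converges to a point of $\varphi(z)\cap K$, contrary to Proposition 2.1. Thus $z\in S_0$, which gives both claims.

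(iii) The set $H$ is convex, hence so is $S_0$. If $(s,0),(x,w)\in H$ and $\lambda\in[0,1]$, then $((1-\lambda)s+\lambda x,\lambda w)\in H$. Take for $\mathcal V$ the balanced neighbourhoods of $0$.

(iv) Normality provides a base of neighbourhoods with $V=(V+K)\cap(V-K)$. For these, $\varphi(x)\cap(V+K)\subseteq V$. So every $K$-maximizing sequence is maximizing. □

Part (i) of the next lemma is the segment argument used in [13]. Part (ii) will compensate for the loss of compactness.

**Lemma 3.4.** *Let (SEP) be star-shaped and put $S=\operatorname{cl}S_0$.*

(i) *If (SEP) is not strongly M-well-posed, there are $\varepsilon>0$ and a $K$-maximizing sequence with $\operatorname{dist}(x_n,S)=\varepsilon$ for all $n$.*

(ii) *If $(x_n)$ is $K$-maximizing and $r_n\in\operatorname{rec}S$, there is a $K$-maximizing sequence $(y_n)$ with $y_n-x_n-r_n\to0$.*

*Proof.* Fix $s\in S_0$.

(i) There are $\varepsilon>0$ and a $K$-maximizing sequence $(x_n')$ with $\operatorname{dist}(x'_n,S)\ge\varepsilon$. Choose $x_n\in[s,x_n']$ at distance exactly $\varepsilon$ from $S$. By star-shapedness, $(x_n)$ is $K$-maximizing.

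(ii) Let $V\in\mathcal V$, $x\in L(V)$ and $r\in\operatorname{rec}S$. Choose $s_j\in S_0$ with $\|s_j-s-jr\|\le1$. The points $(1-1/j)x+s_j/j$ belong to $L(V)$ and converge to $x+r$. Hence $L(V)+\operatorname{rec}S\subseteq\operatorname{cl}L(V)$.

Take a decreasing base $(V_j)\subseteq\mathcal V$ and integers $j(n)\to\infty$ with $x_n\in L(V_{j(n)})$ for large $n$. For these $n$, choose $y_n\in L(V_{j(n)})$ within $1/n$ of $x_n+r_n$. □

Suppose that $S=\operatorname{cl}S_0$ is convex and that $b(S)=b(S_0)$ is generated by $u_1,\dots,u_p$. Then $N=\operatorname{lin}S=\bigcap_i\ker u_i$ has a finite dimensional complement $F$. The cone $F\cap\operatorname{rec}S$ is polyhedral, so it is generated by some vectors $d_1,\dots,d_m$. Fix such a choice. The *test directions* are the finitely many vectors
$$d_I=\sum_{i\in I}d_i,\qquad I\subseteq\{1,\dots,m\},\qquad d_\emptyset=0.$$

We can now state the main result.

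**Theorem 3.5.** *Let $X$ be a normed space and suppose that:*

(i) *$b(S_0)$ is finitely generated;*

(ii) *(SEP) is star-shaped, as is the case when $\varphi$ is l-type $(-K)$-convex.*

*Then the following statements are equivalent, and they imply that (SEP) is M-well-posed:*

(a) *(SEP) is strongly M-well-posed;*

(b) *$(A_1)$ holds;*

(c) *no flat $z+\mathbb Rd$, with $z\in X$ and $d$ a test direction, is a false asymptote.*

*Proof.* By Proposition 3.3(i), only (c)⇒(a) needs a proof. Assume that (c) holds and (a) fails. Take $\varepsilon$ and $(x_n)$ from Lemma 3.4(i). By (2.1), the sequence lies in
$$P=\{x:u_i(x)\le\sigma_S(u_i)+\varepsilon\|u_i\|,\ i=1,\dots,p\}=N+(P\cap F).$$
The polyhedron $P\cap F$ is the sum of a polytope and its recession cone $F\cap\operatorname{rec}S$ (see [16, Section 19]). Therefore
$$x_n=z_n+\nu_n+\sum_{i=1}^m t_{n,i}d_i,$$
with $(z_n)$ bounded in $F$, $\nu_n\in N$ and $t_{n,i}\ge0$.

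Pass to a subsequence along which $z_n$ converges and each $t_{n,i}$ converges in $[0,\infty]$. Let $I$ be the set of indices with $t_{n,i}\to\infty$. Absorbing the other terms of the sum into $z_n$, we obtain
$$x_n=z_n+\nu_n+\sum_{i\in I}t_{n,i}d_i,\qquad z_n\to z.\tag{3.1}$$

Put $d=d_I$ and $T_n=\max_{i\in I}t_{n,i}$, with $T_n=0$ if $I=\emptyset$. Then
$$r_n=-\nu_n+\sum_{i\in I}(T_n-t_{n,i})d_i\in\operatorname{rec}S,\qquad x_n+r_n=z_n+T_nd.$$
By Lemma 3.4(ii), some $K$-maximizing sequence approaches $z+\mathbb Rd$. By (c), $\operatorname{gap}(z+\mathbb Rd,S)=0$. Hence we can fix $T\in\mathbb R$ with $\operatorname{dist}(z+Td,S)<\varepsilon/2$.

For large $n$ we have $t_{n,i}\ge T$ for all $i\in I$, so (3.1) gives $x_n-(z_n+Td)\in\operatorname{rec}S$. By (2.2),
$$\varepsilon=\operatorname{dist}(x_n,S)\le\operatorname{dist}(z_n+Td,S)\le\|z_n-z\|+\varepsilon/2 .$$
This is impossible for large $n$. □

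**Corollary 3.6.** *Suppose that $b(S_0)$ is a finite dimensional subspace or a half-line. If (SEP) is star-shaped and satisfies $(A_0)$, then it is strongly M-well-posed.*

*Proof.* If $b(S)$ is a subspace, then $\operatorname{rec}S=N$. The only test direction is $0$, and Theorem 3.5 applies.

If $b(S)=\mathbb R_+u$ with $u\neq0$, then $S$ is a half-space. For a sequence as in Lemma 3.4(i), $u(x_n)$ is constant, so $x_1-x_n\in\operatorname{rec}S$. By Lemma 3.4(ii), $\{x_1\}$ would be a false asymptote. □

Theorem 2.2 follows from Corollary 3.6 and Proposition 3.3, since a bounded set has barrier cone $X^*$. Under an interiority assumption, it is even enough to test arithmetic progressions.

**Corollary 3.7.** *Let $\dim X<\infty$, let $b(S_0)$ be finitely generated and let $\varphi$ be l-type $(-K)$-convex. Suppose that $S_0$ meets the relative interior of $D$. Then (SEP) is strongly M-well-posed if and only if $\operatorname{dist}(z+nd,S_0)\to0$ whenever $z\in D$, $d$ is a test direction and $(z+nd)_n$ is $K$-maximizing.*

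*Proof.* Necessity is clear. For sufficiency, fix $s\in S_0\cap\operatorname{ri}D$.

We first show that $L(U)$ is a neighbourhood of $s$ in $\operatorname{aff}D$ for every neighbourhood $U$ of $0$ in $Y$. Choose finitely many $a_i\in D$ whose convex hull is a neighbourhood of $s$ in $\operatorname{aff}D$, and choose $v_i\in\varphi(a_i)$. For small $\eta\in(0,1)$ we have $\eta\operatorname{co}\{v_i\}\subseteq U$. The convexity of $H$ then gives $(1-\eta)s+\eta\operatorname{co}\{a_i\}\subseteq L(U)$.

Suppose that (SEP) is not strongly M-well-posed. By Theorem 3.5 there is a false asymptote $z+\mathbb Rd$ with $d$ a test direction. Thus there are $(x_n,w_n)\in H$ with
$$x_n=z_n+t_nd,\qquad z_n\to z,\qquad w_n\to0.$$
Since $d\in\operatorname{rec}D$, the points $z_n$ and $z$ lie in $\operatorname{aff}D$. Choose $\theta\in(0,1/2)$ so small that $z'=(1-2\theta)z+2\theta s$ satisfies $\operatorname{gap}(z'+\mathbb Rd,S)>0$.

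For $t\ge(1-2\theta)t_n$, put $\tau=(t-(1-2\theta)t_n)/\theta$ and choose $s'\in S_0$ within $1/n$ of $s+\tau d$. Then
$$z'+td=(1-2\theta)x_n+\theta s'+\theta(s+h),\qquad h=\frac{1-2\theta}{\theta}(z-z_n)+s+\tau d-s'.$$
Here $s+h\in\operatorname{aff}D$ and $\|h\|\le\|z-z_n\|/\theta+1/n$.

Given $V$, take a balanced $U$ with $U+U\subseteq V$. Fix $n$ so large that $w_n\in U$ and the bound on $\|h\|$ forces $s+h\in L(U)$. By the convexity of $H$, $z'+td\in L(V)$ for all $t\ge(1-2\theta)t_n$.

Hence, for $t_0$ large, $(z'+t_0d+nd)_n$ is a $K$-maximizing progression starting in $D$. It stays at positive distance from $S_0$, contrary to the assumption. □

For polynomial data, $(A_1)$ holds automatically. The property of convex polynomials used below is classical (see, e.g., [4]). For scalar systems, compare the error bounds in [10], [15].

**Corollary 3.8.** *Let $X$ and $Y$ be finite dimensional, and let $H=\{p_1\le0,\dots,p_l\le0\}$ with convex polynomials $p_j$ on $X\times Y$. If $b(S_0)$ is finitely generated, then (SEP) is strongly M-well-posed.*

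*Proof.* The sets $H$ and $S_0$ are closed and convex. Let $d$ be a test direction. Each $p_j$ is bounded above on a half-line with direction $(d,0)$, so it is nonincreasing along every line with that direction [16, Theorem 8.6]. A nonincreasing convex polynomial on $\mathbb R$ is affine. Its slope here is a value of the recession function of $p_j$, so it does not depend on the line [16, Theorem 8.5]. Thus
$$p_j(x+td,w)=p_j(x,w)+c_jt,\qquad c_j\le0.$$

Let $(z_n+t_nd,w_n)\in H$, with $z_n\to z$ and $w_n\to0$. If $c_j=0$, then $p_j(z,0)\le0$. Hence $z+td\in S_0$ for large $t$, and $z+\mathbb Rd$ is not a false asymptote. Apply Theorem 3.5. □

**Example 3.9.** Let $D=\mathbb R^3$, $Y=\mathbb R^2$ and $K=\mathbb R^2_+$. Put $q_1(x)=x_1^2+x_2^2-1$, $q_2(x)=x_1^4-x_3$ and $g=\max\{0,q_1,q_2\}$. Define
$$f(x,y)=\{0\}\cup[(-g(x),0),(0,-g(x))].$$
Then $\varphi(x)$ is the displayed segment, and $H$ is described by
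$$w_1\le0,\qquad w_2\le0,\qquad w_1+w_2+q_j(x)\le0\quad(j=1,2).$$
The set $S_0=\{q_1\le0,\ q_2\le0\}$ is neither bounded nor polyhedral. Its barrier cone is $\{u:u_3\le0\}$, so the problem is M-well-posed by Corollary 3.8.

The next example shows that $(A_1)$ cannot be replaced by $(A_0)$ in Theorem 3.5.

**Example 3.10.** Let $D=[0,\infty)\times[0,1]$, $Y=\mathbb R$ and $K=\mathbb R_+$. Put $g(x)=x_2^2/(1+x_1)$ and $f(x,y)=\{g(y)-g(x)\}$. Then $\varphi=\{-g\}$ is compact and l-type $(-K)$-convex, and $S_0=[0,\infty)\times\{0\}$. The sequence $((n,1))_n$ is maximizing. The line $x_2=1$ is a false asymptote, and the problem is not M-well-posed.

## 4. Well-posedness with respect to the feasible and solution sets

In this section $Y$, $K$ and a nonempty closed convex set $S\subseteq D$ are fixed, while $f$ varies. We write $\sigma=\sigma_S$ and
$$\Sigma_\varepsilon=\{x\in D:\operatorname{dist}(x,S)=\varepsilon\},\qquad\varepsilon>0.$$

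**Definition 4.1.** A *shell sequence* is a sequence $(x_n)$ contained in one set $\Sigma_\varepsilon$. For such a sequence, put $C_j=\operatorname{co}(S\cup\{x_n:n\ge j\})$. A flat $A$ *detects* $(x_n)$ if
$$\operatorname{gap}(A,S)>0\qquad\text{and}\qquad\operatorname{gap}(A,C_j)=0\ \text{ for all }j.$$
The pair $(D,S)$ has property $(P_k)$ if every shell sequence is detected by a flat of dimension at most $k$.

**Theorem 4.2.** *Let $X$ be a normed space and let $k\ge0$ be an integer. The following statements are equivalent:*

(a) *$(D,S)$ has property $(P_k)$;*

(b) *every problem on $D$ such that $\operatorname{cl}S_0=S$, $\varphi$ is l-type $(-K)$-convex and $(A_k)$ holds is strongly M-well-posed;*

(c) *every problem on $D$ such that $S_0=S$, $\varphi$ is l-type $(-K)$-convex and compact on $D\setminus S_0$, and $(A_k)$ holds is M-well-posed.*

*Proof.* (a)⇒(b). Suppose that a problem as in (b) is not strongly M-well-posed. Lemma 3.4(i) gives a shell sequence with $(x_n,w_n)\in H$ and $w_n\to0$. Take a base of balanced neighbourhoods with $V_{j+1}+V_{j+1}\subseteq V_j$, and pass to a subsequence with $w_n\in V_n$.

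Every finite sum $\sum_{n>j}\lambda_nw_n$ with $\lambda_n\in[0,1]$ lies in $V_j$. Since $H$ is convex,
$$\operatorname{co}(S_0\cup\{x_n:n>j\})\subseteq L(V_j),$$
and hence $C_{j+1}\subseteq\operatorname{cl}L(V_j)$. Let $A$ be a flat of dimension at most $k$ that detects $(x_n)$. We can choose $y_j\in L(V_j)$ with $\operatorname{dist}(y_j,A)<1/j$. So $A$ is a false asymptote, contrary to $(A_k)$.

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that $(x_n)\subseteq\Sigma_\varepsilon$ is detected by no flat of dimension at most $k$. Since no point detects it, $\bigcap_j\operatorname{cl}C_j=S$. The function
$$g(x)=\sum_{j\ge1}2^{-j}\operatorname{dist}(x,C_j)$$
is finite, convex and $1$-Lipschitz. It vanishes exactly on $S$, and $g(x_n)\le2^{-n}\varepsilon$.

Fix $e\in K_0$ and put $f(x,y)=\{(g(y)-g(x))e\}$. Then $0\in f(x,x)$, $\varphi(x)=\{-g(x)e\}$ and $S_0=S$. The map $\varphi$ is compact and l-type $(-K)$-convex. The sequence $(x_n)$ is maximizing, so the problem is not M-well-posed.

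It remains to check $(A_k)$. Let $(y_n)$ be $K$-maximizing, so that $-g(y_n)e-w_n\in K$ for some $w_n\to0$. Then $g(y_n)\to0$. Otherwise, dividing by $g(y_n)$ along a suitable subsequence would give $-e\in K$.

It follows that $\operatorname{dist}(y_n,C_j)\to0$ for each $j$. If $(y_n)$ approaches a flat $A$, then $\operatorname{gap}(A,C_j)=0$ for all $j$. Thus every false asymptote detects $(x_n)$. Hence $(A_k)$ holds and (c) fails. □

By Proposition 3.3(ii), the assumption $(A_0)$ in (c) is redundant. Thus $(P_0)$ is exactly the condition on $(D,S_0)$ that can replace "$\dim X<\infty$ and $S_0$ is bounded" in Theorem 2.2.

We now make $(P_k)$ explicit. For a finite dimensional subspace $E\subseteq X$, put
$$S_E=\operatorname{cl}(S+E),\qquad b_E=b(S_E)=\{u\in b(S):u|_E=0\}.$$

**Lemma 4.3.** *No flat $z+E$ detects the shell sequence $(x_n)$ if one of the following holds:*

(α) *$\limsup u(x_n)\le\sigma(u)$ for all $u\in b_E$;*

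(β) *$u_0(x_n)\to-\infty$ for some $u_0\in b_E$.*

*Proof.* Let $\operatorname{gap}(z+E,S)>0$, that is, $z\notin S_E$. Separation gives $u\in b_E$ with $u(z)>\sigma(u)$. In case (β), replace $u$ by $u+\delta u_0$ with $\delta>0$ small. This preserves the strict inequality, and (2.1) shows that now $u(x_n)\to-\infty$.

In both cases $\sup_{C_j}u<u(z)$ for large $j$. Since $u$ is constant on $z+E$, we get $\operatorname{gap}(z+E,C_j)>0$. □

In finite dimensions, the next lemma also follows from the hidden-set characterization of Banakh and Hetman [2]. Our proof uses two classical results.

- *Rosenthal's theorem* [17]: in a Banach space containing no isomorphic copy of $\ell_1$, every bounded sequence has a weakly Cauchy subsequence.
- *Milman's theorem* [18, Theorem 3.25]: if a set $Z$ and its closed convex hull are compact in a locally convex space, then all extreme points of that hull lie in $Z$.

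**Lemma 4.4.** *Let $X$ be a Banach space containing no isomorphic copy of $\ell_1$. If $b(S)$ is not finitely generated, there is a sequence $(y_n)\subseteq X$ such that $\operatorname{dist}(y_n,S)\ge1$ for all $n$ and $\limsup u(y_n)\le\sigma(u)$ for all $u\in b(S)$.*

*Proof.* After a translation, $0\in S$, so $\sigma\ge0$. Put $C=b(S)$, $Q=\{u\in C:\|u\|\le1\}$ and $M=\sup_Q\sigma$.

*Case 1: $M=\infty$.* Choose $u_n\in Q$ with $\sigma(u_n)\ge2n+1$ and $s_n\in S$ with $u_n(s_n)>\sigma(u_n)-1$. Put $y_n=(1+1/n)s_n$. By (2.1),
$$\operatorname{dist}(y_n,S)\ge u_n(y_n)-\sigma(u_n)\ge\frac{\sigma(u_n)-1}{n}-1\ge1 .$$
Also $u(y_n)\le(1+1/n)\sigma(u)$ for $u\in C$, as required.

Assume from now on that $M<\infty$. Then $C=\{u:\sigma(u)\le M\|u\|\}$ is norm closed. It suffices to find $\gamma>0$ and $h_n\in X$ with
$$\sup_{u\in Q}u(h_n)\ge\gamma\ \text{ for all }n,\qquad\limsup_n u(h_n)\le0\ \text{ for all }u\in C.\tag{4.1}$$
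Indeed, by (2.1) we may then take $y_n=(M+1)h_n/\gamma$.

*Case 2: $Q$ is not norm compact.* Define $T:X\to\ell_\infty(Q)$ by $Tx=(u(x))_{u\in Q}$. The adjoint $T^*$ maps the evaluation functionals onto $Q$, so it is not compact. By Schauder's theorem, neither is $T$. Hence there are $\gamma>0$ and $a_n\in B$ with $\|Ta_n-Ta_m\|\ge\gamma$ for $n\ne m$.

By Rosenthal's theorem we may assume that $(a_n)$ is weakly Cauchy. With suitable signs, $h_n=\pm(a_{n+1}-a_n)$ satisfies (4.1).

*Case 3: $Q$ is norm compact.* The subspace $\Lambda=C\cap(-C)$ is then finite dimensional. Choose a basis $(\lambda_i)$ of $\Lambda$ and vectors $a_i\in X$ with $\lambda_i(a_j)=\delta_{ij}$. Put $\pi x=x-\sum_i\lambda_i(x)a_i$. The cone
$$C'=\pi^*(C)=\{u\in C:u(a_i)=0\text{ for all }i\}$$
is closed and pointed. Since $C=\Lambda+C'$, it is not finitely generated.

The set $Z=\{u\in C':\|u\|=1\}$ and its closed convex hull are compact subsets of $C'$. If $0$ belonged to this hull, it would be an extreme point of it, contrary to Milman's theorem. By weak\* separation there is $a\in X$ with $u(a)\ge\|u\|$ on $C'$. Thus
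$$G=\{u\in C':u(a)=1\}\subseteq Q$$
is a compact convex set generating $C'$. By the Krein–Milman theorem, $G$ has infinitely many extreme points.

Choose extreme points $u_n$ of $G$ with pairwise disjoint open neighbourhoods $U_n$. By Milman's theorem, $u_n\notin\operatorname{cl}\operatorname{co}(G\setminus U_n)$. Weak\* separation gives $c_n\in X$ and $\alpha_n\in\mathbb R$ with
$$u_n(c_n)>\alpha_n\ge u(c_n)\qquad\text{for all }u\in G\setminus U_n.$$
Put
$$h_n=\frac{\pi(c_n-\alpha_na)}{u_n(c_n)-\alpha_n}.$$
Then $u_n(h_n)=1$. For $u\in C$, the functional $\pi^*u$ is a nonnegative multiple of an element of $G$. Hence $u(h_n)\le0$ for all but at most one $n$, and (4.1) holds. □

Together with Theorem 4.2, the next result shows that the assumptions on $S_0$ in Theorem 3.5 and Corollary 3.6 cannot be weakened. It applies in particular to finite dimensional and to reflexive spaces.

**Theorem 4.5.** *Let $X$ be a Banach space containing no isomorphic copy of $\ell_1$. Suppose that $S+\delta B\subseteq D$ for some $\delta>0$, for instance $D=X$. Then:*

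(i) *for each $k\ge1$, $(P_k)$ holds if and only if $b(S)$ is finitely generated;*

(ii) *$(P_0)$ holds if and only if $b(S)$ is a finite dimensional subspace or a half-line.*

*Proof.* The "if" parts follow from Theorem 3.5, Corollary 3.6 and Theorem 4.2. For the converses, put $\varepsilon=\min\{1,\delta\}/2$. Then $\Sigma_\varepsilon=\{x\in X:\operatorname{dist}(x,S)=\varepsilon\}$.

(i) Suppose that $b(S)$ is not finitely generated, and take $(y_n)$ from Lemma 4.4. Fix $s\in S$ and choose $x_n\in[s,y_n]\cap\Sigma_\varepsilon$. Then $\limsup u(x_n)\le\sigma(u)$ for all $u\in b(S)$. By Lemma 4.3, no flat of any dimension detects $(x_n)$.

(ii) If $(P_0)$ holds, so does $(P_1)$, and $b(S)$ is finitely generated. Suppose that it is not a subspace. Take $u_0\in b(S)$ with $-u_0\notin b(S)$. By Lemma 4.3(β), $u_0$ has a lower bound $c$ on $\Sigma_\varepsilon$.

The half-space $\{u_0<c\}$ is connected, meets $S$ and misses $\Sigma_\varepsilon$. Hence $\operatorname{dist}(\cdot,S)<\varepsilon$ on it. By (2.1), every $u\in b(S)$ is bounded above on this half-space. Therefore $b(S)=\mathbb R_+u_0$. □

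In finite dimensions we can treat arbitrary feasible sets. The lemma we need expresses the first countability of the astral space of Dudík, Schapire and Telgarsky [7, Theorem 6.3]. We include a short proof.

**Lemma 4.6.** *Let $\dim X<\infty$, and let $(x_\alpha)$ be a net such that $\xi(u)=\lim u(x_\alpha)$ exists in $[-\infty,\infty]$ for every $u\in X^*$. Then there are indices $\alpha_n$ such that $u(x_{\beta_n})\to\xi(u)$ for all $u\in X^*$ whenever $\beta_n\ge\alpha_n$ for all $n$.*

*Proof.* We use a Euclidean norm and induction on the dimension. If $\xi$ is finite everywhere, the net converges in $X$ and the claim is clear.

Otherwise $\|x_\alpha\|\to\infty$. Suppose that $x_\alpha/\|x_\alpha\|$ has two distinct cluster points $v,v'$. A functional with $u(v)>0>u(v')$ would then have no limit along the net. So $x_\alpha/\|x_\alpha\|$ converges to some $v$.

Choose $\alpha_n$ beyond the indices given by the induction hypothesis in $X/\mathbb Rv$, and such that
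$$\|x_\alpha\|\ge n,\qquad\big\|x_\alpha/\|x_\alpha\|-v\big\|\le1/n\qquad\text{for }\alpha\ge\alpha_n.$$
The induction hypothesis handles the functionals with $u(v)=0$. The two inequalities handle all the others. □

By Tychonoff's theorem, every net has a subnet to which the lemma applies. In particular, every sequence has a subsequence along which all linear functionals converge in $[-\infty,\infty]$.

**Theorem 4.7.** *Let $1\le q=\dim X<\infty$, and let $S\subseteq D$ be any nonempty closed convex sets. Then:*

(i) *$(P_k)$ holds if and only if, for every shell sequence, there is a subspace $E$ with $\dim E\le k$ such that some subsequence converges modulo $\operatorname{lin}S_E$ to a point outside $S_E$;*

(ii) *$(P_0)$ holds if and only if every $\Sigma_\varepsilon$ has bounded image in $X/\operatorname{lin}S$;*

(iii) *$(P_{q-1})$ holds if and only if, for every $\varepsilon>0$, there are a finite set $\Phi\subseteq b(S)$ and $\eta>0$ such that*
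$$x\in D,\quad u(x)\le\sigma(u)+\eta\ \text{ for all }u\in\Phi\quad\Longrightarrow\quad\operatorname{dist}(x,S)<\varepsilon.\tag{4.2}$$

*Proof.* (i) Suppose that a subsequence of the shell sequence $(x_n)$ converges modulo $\operatorname{lin}S_E$ to $z\notin S_E$. The closed convex set $\operatorname{cl}(C_j+E)$ contains $S_E$, so it is invariant under translations from $\operatorname{lin}S_E$. It contains $x_n$ for $n\ge j$, and therefore it contains $z$. Thus $z+E$ detects $(x_n)$.

Conversely, assume $(P_k)$ and take a shell sequence. Pass to a subsequence along which all linear functionals converge in $[-\infty,\infty]$. It is detected by a translate of some subspace $E$ with $\dim E\le k$. So both conditions of Lemma 4.3 fail.

By (2.1) and the failure of (β), $\lim u(x_n)$ is finite for all $u\in b_E$. Since $b_E$ spans the dual of $X/\operatorname{lin}S_E$, the sequence converges modulo $\operatorname{lin}S_E$ to some $z$. The failure of (α) gives $u\in b_E$ with $u(z)>\sigma(u)$. Hence $z\notin S_E$.

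(ii) Apply (i) with $E=\{0\}$. The function $\operatorname{dist}(\cdot,S)$ is continuous and invariant under $\operatorname{lin}S$. So a limit modulo $\operatorname{lin}S$ of points of $\Sigma_\varepsilon$ automatically lies outside $S$. The condition in (i) therefore says that each $\Sigma_\varepsilon$ has relatively compact image in $X/\operatorname{lin}S$.

(iii) Assume (4.2) and let $(x_n)\subseteq\Sigma_\varepsilon$. For some $u\in\Phi$, necessarily nonzero, $u(x_n)>\sigma(u)+\eta$ for infinitely many $n$. The hyperplane $\{u=\sigma(u)+\eta\}$ meets every $C_j$ and has positive gap from $S$. So it detects $(x_n)$.

Conversely, suppose that for some $\varepsilon$ the implication (4.2) fails for every pair $(\Phi,\eta)$. Moving towards a point of $S$, we obtain $x_{\Phi,\eta}\in\Sigma_\varepsilon$ with $u(x_{\Phi,\eta})\le\sigma(u)+\eta$ for $u\in\Phi$. Direct the pairs by increasing $\Phi$ and decreasing $\eta$, and apply Lemma 4.6 to a subnet. This gives a shell sequence with $\lim u(x_n)\le\sigma(u)$ for all $u\in b(S)$. By Lemma 4.3, no flat detects it. □

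In Theorem 4.5 the properties $(P_k)$, $k\ge1$, coincide. For general feasible sets they are all different.

**Example 4.8.** Let $k\ge1$ and let $X=\mathbb R^{k+1}$ be Euclidean. Put
$$G=\{t\in\mathbb R^k:t_1\ge0,\ t_{i+1}\ge t_i^2\text{ for }1\le i<k\},\qquad D=G\times[0,1],\qquad S=G\times\{0\}.$$
On $D$, the distance to $S$ equals the last coordinate. So $(P_k)$ holds by Theorem 4.7(iii).

Consider $x_n=(n,n^2,n^4,\dots,n^{2^{k-1}},1)\in\Sigma_1$, and let $\dim E\le k-1$. Some functional $u=(u_1,\dots,u_{k+1})$ vanishing on $E$ has $(u_1,\dots,u_k)\ne0$. Let $u_j$ be the last nonzero entry among these $k$. After a change of sign, $u_j<0$.

On $G$ we have $0\le t_i\le t_j^{\,2^{i-j}}$ for $i<j$. Hence $u\in b_E$ and $u(x_n)\to-\infty$. By Lemma 4.3, $(P_{k-1})$ fails.

## 5. Conclusions

For an l-type $(-K)$-convex gap map that is compact outside the solution set, boundedness and finite dimension in Miholca's theorem can be replaced by $(P_0)$, and by no weaker condition on the pair $(D,S_0)$. In finite dimensions, $(P_0)$ means that the sets $\Sigma_\varepsilon$ are bounded modulo the lineality space of $S_0$.

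When the barrier cone of $S_0$ is finitely generated, strong M-well-posedness of a star-shaped problem is decided by points and by lines in finitely many directions. In Banach spaces not containing $\ell_1$, no other closed convex solution set admits this criterion on all feasible sets. We leave open whether the restriction on $\ell_1$ can be removed from this converse.
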